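# A Lottery Mechanism With Short Messages for Network Resource Allocation and Routing, Stable Under Adaptive Learning for All Strictly Concave Valuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study incentives for joint flow control and multipath routing when valuations are private. Farhadi, Golestani, and Teneketzis gave a mechanism whose equilibrium is reached by one prescribed process, under restrictions on the topology and the valuations. We construct a continuous mechanism for any network and any continuous, strictly concave valuations. It uses no information about curvature, and its message length does not depend on the number of agents. Away from equilibrium it draws a lottery over feasible allocations, which agents evaluate by expected utility. Every profile that is rationalizable within a bounded set of messages yields the efficient allocation with certainty. The allocation converges to the efficient one along every bounded adaptive learning process, including delayed best responses and fictitious play. The mechanism is individually rational and budget balanced at equilibrium, and with three or more agents it is balanced at every profile. Stronger curvature conditions give convergence rates. For nondecreasing valuations we also give a deterministic variant, with longer messages and an unbounded priority bid.**

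***Index Terms*—Adaptive learning, flow control and multipath routing, mechanism design, rationalizability, strategic agents.**

## I. Introduction

A network manager who wants to divide bandwidth efficiently needs to know what it is worth to the users. The users hold this information and disclose it only when doing so serves them. The manager therefore announces a mechanism, which converts messages into rates and payments and thereby defines a game. Since no user knows the others' valuations, an equilibrium of this game has to be learned through repeated play.

For joint flow control and multipath routing, Farhadi, Golestani, and Teneketzis [1] ask for five properties.

- (P1) A Nash equilibrium (NE) exists.
- (P2) Every NE gives the efficient allocation.
- (P3) Equilibrium payments sum to zero.
- (P4) At equilibrium, no agent would rather stay out.
- (P5) Some decentralized process leads to equilibrium.

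Their mechanism has (P1)–(P4) and two further features: (S1) a unique NE when the optimum is interior, and (S2) feasibility at every message profile.

Their proof of (P5) [1, Theorem 7] needs additional assumptions. Every link must be a one-link route of some agent. The valuations must be additive across routes and must satisfy a quantitative condition on their derivatives. A parameter of the mechanism is chosen from those derivatives. Finally, the agents must obey a prescribed update rule, and [1] leaves open the design of a process that they would follow voluntarily.

We remove these assumptions. In our mechanism, agents who optimize their current utility against beliefs drawn from recent play are led to the efficient allocation, whichever beliefs they use.

### A. Review of Related Literature

One line of work pairs a mechanism with a particular algorithm. Zhang and Huang [4] treat differentiable, strictly concave valuations and give an algorithm that reaches a generalized NE. Garjani, Shokri, and Kebriaei [5] treat smooth, strongly concave valuations, with payments that use the modulus of concavity. They prove convergence of a proximal scheme under a nonexpansiveness assumption. Their allocation equals the request, so it can be infeasible out of equilibrium.

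Closest to our aim are mechanisms that are stable under a whole class of learning rules. Healy and Mathevet [2] obtain this by making best responses contractive. Sinha and Anastasopoulos [3] do so for $N$ agents and $L$ goods, using $(N+1)L$ numbers per message. They require a diagonally dominant inverse Hessian with two-sided bounds known to the designer, and they allow negative allocations.

Our solution concepts are rationalizability [6], [7] and adaptive learning in the manner of Milgrom and Roberts [8], who also showed how the two are connected. General mechanisms for rationalizable or iteratively undominated implementation appear in [9]–[11]. We borrow from them the use of lotteries to elicit preferences. Those mechanisms ask agents to report the entire preference profile, which here is infinite-dimensional and unknown to them.

Charging an agent on the basis of her neighbors' messages goes back at least to Walker [12], and quadratic penalties that induce copying are used in [2], [3]. Our price update is a dual gradient method [13] with a sufficient-decrease test in the spirit of Armijo [14]. The new ingredient is a payment that makes the agents choose a safe step size themselves, together with a certificate of descent that stays valid under arbitrary beliefs.

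### B. Contributions of the Paper

For any network and any continuous, strictly concave valuations, we obtain the following.

1. The mechanism has (P1)–(P4) and (S2). For $N\ge3$ the budget balances at every profile.
2. Property (P2) extends to all rationalizable profiles (Definition 1). There is only one such profile when the equilibrium route prices are unique.
3. Along every bounded adaptive process the allocation converges to the efficient one. Best responses taken in turn approach the set of NE.
4. With exact best responses and bounded delays, the error after $t$ rounds is $O(t^{-1/2})$ for strongly concave valuations. It decays geometrically if their gradients are also Lipschitz.

Agent $i$ sends $3L+2+3K_i+K_{i-1}$ numbers, where $L$ counts links and $K_i$ counts her routes. We know of no earlier mechanism with finite-dimensional messages that achieves item 2 or item 3 on this class of valuations.

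Relative to [1], there are two costs. Messages refer to all links, and out-of-equilibrium allocations are random. Section VI-C removes the randomness, at the price of longer messages and an unbounded priority bid. Our results answer the open question of [1] for myopic agents. They do not cover agents who sacrifice current utility to influence later rounds.

### C. Organization of the Paper

Sections II and III give the model and the design goals. Section IV specifies the mechanism, Section V establishes its static properties, and Section VI treats learning. Section VII concludes. Proofs are in the Appendix.

## II. Model

There are $N\ge2$ agents and $L$ links, with capacity vector $c>0$. Agent $i$ has $K_i$ routes, each a nonempty set of links. Let $A_i\in\{0,1\}^{L\times K_i}$ be her link–route incidence matrix and let $A=(A_1,\dots,A_N)$. Her possible rate vectors, and the feasible allocations, are
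$$X_i=\{x_i\ge0: A_ix_i\le c\},\qquad F=\{x\ge0:Ax\le c\}.$$
Her utility from rates $x_i$ and payment $t_i$ is $V_i(x_i)-t_i$. Under uncertainty she maximizes its expectation. Only she knows $V_i$.

*Assumption 1:* Each $V_i:X_i\to\mathbb R$ is continuous and strictly concave, and $V_i(0)=0$.

Let $x^*$ be the unique maximizer of $V(x)=\sum_iV_i(x_i)$ over $F$, and put $D^*=V(x^*)$. For link prices $\lambda\in\mathbb R^L$, define
$$\varphi_i(\lambda)=\max_{x_i\in X_i}\{V_i(x_i)-\lambda\cdot A_ix_i\},\qquad D(\lambda)=\lambda\cdot c+\sum_i\varphi_i(\lambda).$$
Write $d_i(\lambda)$ for the unique maximizer and $d=(d_1,\dots,d_N)$.

We use standard facts of convex duality. Each $\varphi_i$ is convex and differentiable, with $\nabla\varphi_i=-A_id_i$. Hence $\nabla D=c-Ad$ and $|\nabla D|\le N|c|$, where $|\cdot|$ is the Euclidean norm. Since $x=0$ satisfies the capacity constraints strictly, the minimum of $D$ over $\lambda\ge0$ equals $D^*$ and is attained. Let $\Lambda^*$ be the set of minimizers. On this set, $d(\lambda)=x^*$.

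The manager fixes a price ceiling $B\in[D^*/\min_lc_l,\ \infty]$ and sets
$$\Lambda=\{\lambda\in\mathbb R^L:0\le\lambda_l\le B\text{ for all }l\}.$$
Because $D(\lambda)\ge\lambda\cdot c$, we have $\Lambda^*\subseteq\Lambda$. The choice $B=\infty$ requires no knowledge of the valuations. Any known upper bound on welfare permits a finite $B$, and the message spaces below are then compact.

## III. Mechanism Design Problem

A mechanism consists of message spaces $M_i$ and a rule that assigns payments and a lottery over allocations to each profile $m$. A *belief* of agent $i$ is a compactly supported probability measure on $\prod_{j\ne i}M_j$. Correlation is allowed.

*Definition 1:* Nonempty compact sets $S_i\subseteq M_i$ form a *best-response family* if each $m_i\in S_i$ is a best response to a belief carried by $\prod_{j\neq i}S_j$. A message is *rationalizable* if it belongs to such a family. A profile is rationalizable if all its messages are.

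For compact message spaces this is the usual correlated rationalizability. For $B=\infty$ it adds the common belief that messages lie in some bounded set. Every NE is rationalizable.

We seek a mechanism with (P1), (P3), (P4), and (S2) in which every rationalizable profile gives $x^*$. This requirement is what makes stability independent of the learning rule.

## IV. Specification of the Mechanism

We call the construction the *certified price descent* (CPD) mechanism.

### A. Idea Behind the Mechanism

The manager would like to lower $D$ by moving prices in the direction of excess demand. A safe step length depends on the curvature of $D$, which he does not know.

He therefore passes a *bulletin* around a ring of agents. It contains a price $\lambda$, a proposed change $\delta$, and a tolerance $\tau$. Each agent states her demand at $\lambda$. She also states two test demands and is rewarded for the gap between them in the direction $\delta$, up to the cap $\tau$. Her best response shrinks the proposal until her surplus $\varphi_i$ is linear along it, up to the tolerance.

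A scalar $\sigma$ accumulates the resulting upper bounds on the change in $D$. The manager moves the price only if the total is negative. By convexity, this certificate survives both shrinking and averaging, so it remains valid when agents respond to mixtures of outdated messages.

Finally, a lottery gives each stated demand a positive chance of being served in full. This makes the demands informative while keeping every allocation feasible.

### B. Formal Description of the CPD Mechanism

Agent indices are cyclic. A bulletin is a triple $b=(\lambda,y,w)$. Here $\lambda\in\Lambda$ is a price, $y\in\mathbb R^L$ is a running total of link loads, and $w=(\delta,\sigma,\tau)\in\mathbb R^L\times\mathbb R\times\mathbb R$.

*1) The Message Space:* Agent $i$ announces
$$m_i=(b^i,\ x_i^0,\ x_i^+,\ x_i^-,\ r_i),\qquad b^i=(\lambda^i,y^i,w^i).$$
The constraints are $\lambda^i\in\Lambda$, $0\le y^i\le(i-1)c$, $|w^i|\le\rho_i$, $x_i^0,x_i^\pm\in X_i$, and $r_i\in X_{i-1}$. The vector $r_i$ is her forecast of her predecessor's demand. The radii $\rho_i$ are fixed below.

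*2) The Bulletins:* The message $m_i$ produces the bulletin
$$o_i(m_i)=\big(\lambda^i,\ y^i+A_ix_i^0,\ \delta^i,\ \sigma^i+\tau^i-\delta^i\cdot A_ix_i^0,\ \tau^i\big).\tag{1}$$
Agent $i\ge2$ faces $o_{i-1}(m_{i-1})$. Agent 1 faces $T(o_N(m_N))$, where $T(\lambda,y,\delta,\sigma,\tau)=(\lambda',0,\delta',\sigma',\tau')$ is given by
$$\begin{aligned}
\gamma&=\min\{\tfrac12,\ (-\sigma)_+/|\delta|^2\},& \lambda'&=\nu\big(P_\Lambda(\lambda+\gamma\delta)\big),\\
\delta'&=P_\Lambda(\lambda'+y-c)-\lambda',& \sigma'&=\delta'\cdot c,\qquad \tau'=\frac{\delta'\cdot(y-c)}{2N}.
\end{aligned}\tag{2}$$
Here $P_\Lambda$ is Euclidean projection. When $\delta=0$, take $\gamma=\frac12$ if $\sigma<0$ and $\gamma=0$ otherwise. The product $\gamma\delta$ is continuous.

The map $\nu$ selects among link prices that give the same route prices: $\nu(\lambda)$ is the least-norm minimizer of $c\cdot\tilde\lambda$ over $\{\tilde\lambda\in\Lambda:A^{\mathsf T}\tilde\lambda=A^{\mathsf T}\lambda\}$. It is idempotent, leaves $d$ unchanged, and does not increase $D$. It is continuous, because the solution set of a linear program is Lipschitz in its right-hand side, a consequence of [17].

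The properties of projection give
$$|\delta'|^2\le2N\tau',\qquad|\delta'|\le|y-c|\le N|c|.\tag{3}$$
We may therefore choose $\rho_1,\dots,\rho_N$ successively, depending only on $N$ and $c$, so that every bulletin agent $i$ can face has $|w|\le\rho_i$.

*3) The Allocation:* The manager draws an agent $i$ and one of $x_i^0,x_i^+,x_i^-$, with all $3N$ outcomes equally likely. Agent $i$ receives the drawn vector. The others are then served in the order $i-1,i-2,\dots,i+1$. Agent $k$ receives $(r_{k+1}-e\mathbf 1)_+$, where $e\ge0$ is the largest link overload that adding $r_{k+1}$ to the rates already assigned would cause.

If valuations accrue per unit of time, the lottery can be run as a fixed schedule of $3N$ equal slots.

*4) The Payments:* Let $(\lambda,y,w)$, with $w=(\delta,\sigma,\tau)$, be the bulletin that agent $i$ faces. Put
$$\begin{aligned}\kappa_i={}&\lambda\cdot A_i(x_i^0+x_i^++x_i^-)+|\lambda^i-\lambda|^2+|y^i-y|^2+|r_i-x_{i-1}^0|^2\\
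&+\tfrac12|w^i|^2-\min\big\{\delta\cdot A_i(x_i^--x_i^+)+w\cdot w^i,\ \tau\big\}.\end{aligned}\tag{4}$$
Her payment is
$$t_i=\frac{\kappa_i-\kappa_{i-1}}{3N}\quad(N\ge3),\qquad t_i=\frac{\kappa_i-3\lambda^{i-1}\cdot A_{i-1}x_{i-1}^0}{3N}\quad(N=2).\tag{5}$$
In both cases the subtracted rebate does not depend on $m_i$.

## V. Properties of the CPD Mechanism

Assumption 1 is in force from now on. We first compute best responses, then show that they preserve the certificate, and then identify the rationalizable messages.

*Lemma 1:* Fix a belief of agent $i$, and let $(\lambda,y,w)$ be the random bulletin she faces. Her best response is unique and satisfies
$$\lambda^i=\mathbb E\lambda,\quad y^i=\mathbb Ey,\quad r_i=\mathbb Ex_{i-1}^0,\quad x_i^0=d_i(\lambda^i),\quad x_i^\pm=d_i(\lambda^i\pm\delta^i).$$
The vector $w^i$ minimizes
$$Q(\tilde w)=\varphi_i(\lambda^i+\tilde\delta)+\varphi_i(\lambda^i-\tilde\delta)-2\varphi_i(\lambda^i)+\tfrac12|\tilde w|^2-\tilde\tau$$
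over $\mathcal W=\{\mathbb E[\theta w]:\theta\text{ a random variable in }[0,1]\}$. Moreover,
$$\varphi_i(\lambda^i+\delta^i)\le\varphi_i(\lambda^i)-\delta^i\cdot A_ix_i^0+\tau^i,\tag{6}$$
and $\mathbb E\tau>0$ implies $\tau^i>0$.

*Theorem 1 (Feasibility and Budget Balance):* The payments and the $3N$ allocations are continuous in $m$, and each allocation lies in $F$. If $N\ge3$, then $\sum_it_i(m)=0$ for every $m$.

To express the certificate, define for $0\le i\le N$ the convex functions
$$\begin{aligned}G_i(b)&=(\lambda+\delta)\cdot c+\sum_{j\le i}\varphi_j(\lambda+\delta)+\sum_{j>i}\varphi_j(\lambda)-\sigma+N|c|\operatorname{dist}(\lambda+\delta,\Lambda),\\
\Psi_i(b)&=\max\{D(\lambda),\,G_i(b)\}.\end{aligned}$$

*Lemma 2:* (a) If $m_i$ is a best response and $b$ is the random bulletin faced, then $\Psi_i(o_i(m_i))\le\mathbb E\Psi_{i-1}(b)$.

(b) If $\Psi_N(b)\le H$ and $b'=T(b)$, then $\Psi_0(b')=D(\lambda')$ and
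$$H-D(\lambda')\ge\tfrac12\big(H-D(\lambda)\big)+\gamma|\sigma|.\tag{7}$$

Thus no chain of best responses can raise the worst value of $D$. The main step is to show that this value cannot remain above $D^*$.

*Theorem 2 (Rationalizable Implementation):* Every rationalizable message of agent $i$ satisfies
$$\lambda^i\in\Lambda^*,\quad y^i=\sum_{j<i}A_jx_j^*,\quad w^i=0,\quad x_i^0=x_i^\pm=x_i^*,\quad r_i=x_{i-1}^*.\tag{8}$$
Hence every rationalizable profile gives $x^*$ with probability one.

*Theorem 3 (Existence and Individual Rationality):* The NE are exactly the profiles that satisfy (8) with a common price $\lambda^*$ such that $\nu(\lambda^*)=\lambda^*$. At least one exists. At every NE the payments sum to zero and all utilities are nonnegative.

*Theorem 4 (Uniqueness):* Suppose that the route prices $A^{\mathsf T}\lambda$ are the same for all $\lambda\in\Lambda^*$. Then there is exactly one rationalizable profile. This holds in particular if each $x_i^*$ is interior to $X_i$ and $V_i$ is differentiable there.

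No mechanism achieves uniqueness unconditionally. The following example uses Maskin's monotonicity argument [16].

*Example 1:* Two agents share a link of capacity 1, with valuations $s_1(2x-x^2/2)$ and $s_2(x-x^2/4)$. The allocation $(1,0)$ is efficient exactly when $s_1\ge s_2$. Take any mechanism with (P1) and (P2). An NE for $s=(1,1)$ remains one for $s=(2,1)$, since agent 1 only loses more by giving up rate. An NE for $s=(2,2)$ also remains one, since agent 2 gains less from acquiring rate. If the NE for $(2,1)$ were unique, these two profiles would coincide. That profile would then be an NE for $s=(1,2)$, where it is inefficient.

## VI. Dynamic Stability

We first note that the restrictions in [1, Theorem 7] cannot simply be deleted.

*Example 2:* The mechanism of [1] maximizes $\sum_iw_if(x_i)$, and its process resets the weight $w_i$ to $V_i'(x_i)/f'(x_i)$. Let two agents with $V_i(x)=1-e^{-2x}$ share a link of capacity 2. Put $\psi(x)=\log f'(x)-\log f'(2-x)$. Near the optimum, successive rates of agent 1 satisfy $\psi(x^{t+1})=\psi(x^t)+2\cdot 2(x^t-1)$. For the surrogates $f(x)=\log(1+x/\beta)$ used in [1], this iteration has slope $1-2(1+\beta)<-1$ at $x=1$. The equilibrium is unstable for every $\beta>0$.

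### A. Adaptive Processes

The following is a belief-based form of the notion in [8].

*Definition 2:* A sequence $(m^t)_{t\ge0}$ is *adaptive* if, for every $t_0$ and $\varepsilon>0$, the following holds for all large $t$. Each $m_i^t$ maximizes agent $i$'s expected utility to within $\varepsilon$, for some belief carried by $\prod_{j\ne i}\{m_j^s:t_0\le s<t\}$.

This covers best responses in any order in which everyone revises infinitely often. Delays may be unbounded, provided each round's information eventually stops being used. It also covers fictitious play. Different agents may use different rules. By Lemma 1, each needs only the public network data, her own valuation, and her predecessor's messages.

### B. Analysis and Results

*Theorem 5 (Stability):*

(a) Along every bounded adaptive process, all $3N$ allocations converge to $x^*$ and $\operatorname{dist}(\lambda^i,\Lambda^*)\to0$ for all $i$. Under the hypothesis of Theorem 4, $m^t$ converges to the unique NE.

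(b) Every process is bounded if $B<\infty$. If $B=\infty$, a process is bounded provided that, from some round on, each message either repeats an earlier one or is an exact best response to a belief on earlier messages.

(c) If agents best respond one at a time in the cyclic order $1,\dots,N$, the profiles at the ends of the cycles approach the set of NE.

The same mechanism is faster on more regular valuations, without being told their constants.

*Theorem 6 (Rates):* Let every $V_i$ be strongly concave. Suppose that, for some $\Delta\ge1$ and all $t\ge\Delta$, each $m_i^t$ is a best response to a belief on the messages of rounds $t-\Delta,\dots,t-1$. Then all $3N$ allocations of round $t$ are within $O(t^{-1/2})$ of $x^*$. If each $V_i$ also has a Lipschitz gradient on $X_i$, they are within $O(\eta^t)$ for some $\eta<1$. The constants depend on the network, the number of agents, the valuations, $\Delta$, and the initial messages.

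### C. A Deterministic Variant

For nondecreasing valuations, as in [1], lotteries can be avoided. The variant below makes best responses perform Douglas–Rachford splitting [15]. Its unbounded priority bid works like the integer in [16].

Let $K=\sum_iK_i$. Agent $i$ announces rates $q^i\in\mathbb R^K$ with own block $q_i^i\in X_i$, route prices $p^i\in\mathbb R^K$, and a bid $\omega_i\in\mathbb R$. Agent $i\ge2$ faces $(q,p)=(q^{i-1},p^{i-1})$. Agent 1 faces $(q,p)=(P_Fz,\ z-P_Fz)$, where $z=q^N+p^N$. Agent $i$ pays
$$\hat\kappa_i=p_i\cdot q_i^i+\tfrac12|q^i-q|^2+\tfrac12|p^i-p|^2.$$
She receives $\hat\kappa_{i-1}$ if $N\ge3$, and $p_{i-1}^{i-1}\cdot q_{i-1}^{i-1}$ if $N=2$.

Let $e\ge0$ be the largest link overload of the demand profile $(q_j^j)_j$. Obtain $x^{(i)}$ from this profile by keeping block $i$ and lowering every other entry by $e$, stopping at zero. The allocation is the average of the $x^{(i)}$ with weights proportional to $(1+\omega_i-\max_j\omega_j)_+$.

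*Theorem 7:* Let the valuations be nondecreasing. The deterministic variant is continuous, has (P1)–(P4) and (S2), and is balanced at every profile if $N\ge3$. Its allocation converges to $x^*$ along every adaptive process in which the $(q^i,p^i)$ stay bounded. If bids are held fixed and agents update $(q^i,p^i)$ to their best-response values in cyclic order, the profile converges to an NE.

## VII. Conclusion

With out-of-equilibrium lotteries, strict concavity suffices for a feasible mechanism that is stable under bounded adaptive learning on any network. No curvature bound is needed, and messages need not grow with the number of agents. We have not determined whether a deterministic mechanism with compact message spaces can do the same. Far-sighted manipulation of the learning process also lies outside our results.

## Appendix

### A. Proof of Lemma 1

When agent $i$ is not drawn, her rates depend only on the messages of agents served before her. Up to the factor $1/(3N)$ and terms independent of $m_i$, her expected utility is therefore
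$$V_i(x_i^0)+V_i(x_i^+)+V_i(x_i^-)-\mathbb E\kappa_i.$$
The problems for $\lambda^i,y^i,r_i,x_i^0$ separate and have the stated unique solutions.

The set $\mathcal W$ is convex, contains $0$, and lies in the ball of radius $\rho_i$. It is compact, as a continuous linear image of the weak-* compact set $\{0\le\theta\le1\}$. Use the identity $\min\{u,\tau\}=\tau+\min_{0\le\theta\le1}\theta(u-\tau)$. The remaining variable $v=(x_i^+,x_i^-,w^i)$ then maximizes $\min_{\tilde w\in\mathcal W}\mathcal L(v,\tilde w)$, where
$$\begin{aligned}\mathcal L(v,\tilde w)={}&V_i(x_i^+)-(\lambda^i+\tilde\delta)\cdot A_ix_i^++V_i(x_i^-)-(\lambda^i-\tilde\delta)\cdot A_ix_i^-\\&+\tilde w\cdot w^i-\tfrac12|w^i|^2-\tilde\tau.\end{aligned}$$
For fixed $\tilde w$, the unique maximizer is $v(\tilde w)=(d_i(\lambda^i+\tilde\delta),\,d_i(\lambda^i-\tilde\delta),\,\tilde w)$, with value $Q(\tilde w)+2\varphi_i(\lambda^i)$.

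Let $w^\circ$ minimize $Q$ on $\mathcal W$. The affine function $\mathcal L(v(w^\circ),\cdot)$ has gradient $\nabla Q(w^\circ)$, so $w^\circ$ minimizes it on $\mathcal W$ as well. For $v\ne v(w^\circ)$,
$$\min_{\mathcal W}\mathcal L(v,\cdot)\le\mathcal L(v,w^\circ)<\mathcal L(v(w^\circ),w^\circ)=\min_{\mathcal W}\mathcal L(v(w^\circ),\cdot).$$
So $v(w^\circ)$ is the unique best response.

Inequality (6) follows from $Q(w^i)\le Q(0)=0$ and $\varphi_i(\lambda^i-\delta^i)\ge\varphi_i(\lambda^i)+\delta^i\cdot A_ix_i^0$. Finally, convexity and differentiability of $\varphi_i$ give
$$-\tau^i\le Q(w^i)\le Q(\varepsilon\mathbb Ew)=-\varepsilon\mathbb E\tau+o(\varepsilon)\qquad(\varepsilon\downarrow0),\tag{9}$$
which proves the last claim. ■

### B. Proof of Theorem 1

Continuity follows from the definitions, and (5) telescopes for $N\ge3$. The first vector served lies in $X_i$. Suppose the rates assigned before agent $k$ are feasible, and fix a link. If none of her routes through it keeps a positive rate, she adds no load there. Otherwise one of these routes was lowered by $e$, which removes any overload. ■

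### C. Proof of Lemma 2

(a) Write $w^i=\mathbb E[\theta w]$, so that $(\lambda^i,w^i)=\mathbb E[\theta(\lambda,w)+(1-\theta)(\lambda,0)]$. The function $G_{i-1}$ does not depend on $y$ and equals $D(\lambda)$ when $w=0$. Convexity gives
$$G_{i-1}(b^i)\le\mathbb E[\theta G_{i-1}(b)+(1-\theta)D(\lambda)]\le\mathbb E\Psi_{i-1}(b).$$
By (1) and (6), $G_i(o_i(m_i))\le G_{i-1}(b^i)$. Also $D(\lambda^i)\le\mathbb ED(\lambda)$.

(b) Since $\lambda'+\delta'\in\Lambda$ and $\sigma'=\delta'\cdot c$, we have $G_0(b')=D(\lambda')$. Let $\hat D=D+N|c|\operatorname{dist}(\cdot,\Lambda)$. This function is convex, it dominates $D\circ P_\Lambda$, and $\hat D(\lambda+\delta)=G_N(b)+\sigma$. Hence
$$D(\lambda')\le\hat D(\lambda+\gamma\delta)\le(1-\gamma)D(\lambda)+\gamma(H+\sigma).$$
Now use $\gamma\le\frac12$ and $\gamma\sigma=-\gamma|\sigma|$. ■

### D. Proof of Theorem 2

We first record two identities for a best response. Since $\lambda^i=\mathbb E\lambda$,
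$$\mathbb ED(\lambda)-D(\lambda^i)=\sum_j\mathbb E\big[\varphi_j(\lambda)-V_j(d_j(\lambda^i))+\lambda\cdot A_jd_j(\lambda^i)\big].\tag{10}$$
Each bracket is nonnegative and vanishes only if $d_j(\lambda)=d_j(\lambda^i)$. Next, define
$$Y_i(\lambda)=\sum_{j\le i}A_jd_j(\lambda),\qquad R_i(b)=\sigma+(2N-i)\tau-\delta\cdot\sum_{j>i}A_jd_j(\lambda).$$
With $w^i=\mathbb E[\theta w]$, equation (1) gives
$$R_i(o_i(m_i))=R_{i-1}(b^i)=\mathbb E[\theta R_{i-1}(b)]+\mathbb E\Big[\theta\,\delta\cdot\sum_{j\ge i}A_j\big(d_j(\lambda)-d_j(\lambda^i)\big)\Big].\tag{11}$$

Let $(S_i)$ be a best-response family. Put $\mathcal B_i=o_i(S_i)$ for $1\le i\le N$, and $\mathcal B_0=T(\mathcal B_N)$. Let $H$ be the maximum of $D(\lambda)$ on the compact set $\mathcal B_0$. By Lemma 2, $\Psi_i\le H$ on $\mathcal B_i$ for every $i$.

Call a bulletin *critical* if $D(\lambda)=H$. If $o_i(m_i)$ is critical, then $H=D(\lambda^i)\le\mathbb ED(\lambda)\le H$. By (10), almost surely under the supporting belief,
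$$\text{the bulletin faced is critical and }d(\lambda)=d(\lambda^i).\tag{12}$$

*Step 1.* Every critical bulletin in $\mathcal B_i$ has $y=Y_i(\lambda)$. This is trivial for $i=0$ and follows by induction from (1), (12), and Lemma 1.

*Step 2.* Let $b'=T(b)$ be critical, with $b\in\mathcal B_N$. At least one such pair exists. By (7), $b$ is critical and $\gamma|\sigma|=0$. Hence $\sigma\ge0$, $\gamma=0$, and $\lambda'=\nu(\lambda)$. Step 1 gives $y=Ad(\lambda')$, so (2) yields
$$R_0(b')=0,\qquad\delta'=P_\Lambda\big(\lambda'-\nabla D(\lambda')\big)-\lambda'.\tag{13}$$
In particular, $\delta'=0$ exactly when $\lambda'$ minimizes $D$ on $\Lambda$.

*Step 3.* Suppose $H>D^*$. By (13) and (3), every critical bulletin in $\mathcal B_0$ has $R_0=0$ and $\tau>0$. By (11), (12), and the last claim of Lemma 1, every critical bulletin in $\mathcal B_i$ has $R_i=0$ and $\tau>0$, for $i=1,\dots,N$ in turn. For $i=N$ this gives $\sigma=-N\tau<0$, contradicting Step 2.

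*Step 4.* Thus $H=D^*$, all bulletins are critical, and all their prices lie in $\Lambda^*$. By (13), $w=0$ on $\mathcal B_0$. Inductively $\mathcal W=\{0\}$ for each agent, and $w=0$ on every $\mathcal B_i$. Lemma 1 now gives (8). Under (8) no overload occurs, so every draw gives $x^*$. ■

### E. Proofs of Theorems 3 and 4

An NE satisfies (8). By Lemma 1 all agents announce the price that agent 1 faces, and $\nu$ fixes this price. Conversely, at such a profile $T(o_N(m_N))=(\lambda^*,0,0)$, and Lemma 1 shows that everyone is best responding. Any $\lambda^*\in\nu(\Lambda^*)$ qualifies.

At an NE, $t_i=\lambda^*\cdot(A_ix_i^*-A_{i-1}x_{i-1}^*)/N$. These payments sum to zero. Since $\varphi_i(\lambda^*)\ge0$, we have $V_i(x_i^*)\ge\lambda^*\cdot A_ix_i^*\ge t_i$.

If $A^{\mathsf T}\lambda$ is constant on $\Lambda^*$, so is $\nu$. By Steps 2 and 4 above, this constant is the only price in $\mathcal B_0$, and so every agent announces it. In the interior differentiable case, $A_i^{\mathsf T}\lambda=\nabla V_i(x_i^*)$ for all $\lambda\in\Lambda^*$. ■

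### F. Proof of Theorem 5

(a) We follow the limiting argument of [8]. Let $S_i$ be the compact set of limit points of $(m_i^t)$, and take $m_i\in S_i$. Choose $t_n\to\infty$ so that $m_i^{t_n}\to m_i$ and $m_i^{t_n}$ is a $1/n$-best response to a belief on rounds $\ge n$. These beliefs lie on a common compact set. A subsequence therefore converges weakly, to a belief carried by $\prod_{j\ne i}S_j$. Utilities are continuous, so $m_i$ is a best response to it.

Hence $(S_i)$ is a best-response family. Since $\operatorname{dist}(m_i^t,S_i)\to0$, the claims follow from Theorems 1–4.

(b) Only prices can be unbounded. Let $H$ bound $\Psi_i(o_i(m_i^t))$ over all $i$ and the finitely many initial rounds. By Lemma 2 and induction on $t$, the bound persists. Thus $\lambda^i\cdot c\le D(\lambda^i)\le H$ in every round.

(c) The process is bounded and adaptive. At the end of a cycle all agents announce the same price, which $\nu$ fixes. Limit points inherit this property and satisfy (8), so they are NE. ■

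### G. Proof of Theorem 6

Let $\mu>0$ be a common modulus of strong concavity. Then $d$ and all $\nabla\varphi_i$ are Lipschitz. The process is bounded by Theorem 5(b). The *stage-$i$ bulletin* of round $t$ is $o_i(m_i^t)$ for $1\le i\le N$, and $T(o_N(m_N^t))$ for $i=0$.

Let $H(t_0)$ be the supremum of $\Psi_i$ over all stages $i$ and all rounds $t\ge t_0$. Fix $t_0$, put $H=H(t_0)$, and give each such bulletin the slack $h=H-D(\lambda)\ge0$. The letter $C$ denotes positive constants, independent of $t_0$, that may change from line to line. By (10), the slack $h^i$ of a best response satisfies
$$h^i\ge\mathbb Eh+\tfrac\mu2\,\mathbb E|d(\lambda)-d(\lambda^i)|^2.\tag{14}$$
Put $a=1$ if the gradients of the $V_i$ are Lipschitz, and $a=2$ otherwise.

*Step 1: Growth when $a=1$.* We claim that, on bounded subsets of $\Lambda$,
$$\operatorname{dist}(\lambda,\Lambda^*)^2\le C\,(D(\lambda)-D^*).\tag{15}$$
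Write $\prod_iX_i=\{x:Zx\le\zeta\}$ and let $x=d(\lambda)$. There is $\xi\ge0$ with $\nabla V(x)=A^{\mathsf T}\lambda+Z^{\mathsf T}\xi$ and $\xi\cdot(\zeta-Zx)=0$. Strong concavity gives
$$D(\lambda)-D^*\ge\tfrac\mu2|x-x^*|^2+\lambda\cdot(c-Ax^*)+\xi\cdot(\zeta-Zx^*).$$
So $(\lambda,\xi)$ violates the linear system
$$\lambda\in\Lambda,\quad\xi\ge0,\quad A^{\mathsf T}\lambda+Z^{\mathsf T}\xi=\nabla V(x^*),\quad\lambda\cdot(c-Ax^*)+\xi\cdot(\zeta-Zx^*)=0$$
by at most $C\sqrt{D(\lambda)-D^*}$. The solutions of this system project onto $\Lambda^*$. Hoffman's theorem [17] states that the distance to the solution set of a consistent finite linear system is at most a constant times the violation. This proves (15).

*Step 2: Accuracy of the loads.* By (14) and induction on $i$, stage-$i$ bulletins of rounds $\ge t_0+i\Delta$ satisfy $|y-Y_i(\lambda)|^2\le Ch$. Let $b$ be such a bulletin of stage $N$, and let $b'=T(b)$ have slack $h'$. From (7) and $|\gamma\delta|^2\le\gamma|\sigma|$ we obtain
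$$y-c=-\nabla D(\lambda')+u,\qquad|u|^2\le Ch'.\tag{16}$$

*Step 3: Four estimates.* We claim that stage-$i$ bulletins of rounds $\ge t_0+(N+i)\Delta$ satisfy
$$|\delta|^2\le2N\tau,\qquad|R_i|\le C\sqrt{\tau h},\qquad(H-D^*)^a\le C(\tau+h),\qquad\tau\le C(H-D^*).\tag{17}$$

Consider the stage-0 bulletin $b'$ of Step 2. The first estimate is (3). The second follows from $R_0(b')=\delta'\cdot u$.

For the third, note that $\delta'$ maximizes $(y-c)\cdot\tilde\delta-\frac12|\tilde\delta|^2$ subject to $\lambda'+\tilde\delta\in\Lambda$. Compare it with $\varepsilon(\lambda^*-\lambda')$, where $\lambda^*\in\Lambda^*$ is nearest to $\lambda'$ and $\varepsilon\in[0,1]$. Convexity and (16) give
$$2N\tau'+Ch'\ge\varepsilon\,(D(\lambda')-D^*)-\varepsilon^2\operatorname{dist}(\lambda',\Lambda^*)^2.$$
If $a=2$, take $\varepsilon$ to be a small fixed multiple of $D(\lambda')-D^*$. If $a=1$, use (15) and take $\varepsilon$ to be a small constant. Since $H-D^*=D(\lambda')-D^*+h'$ and $h'$ is bounded, the third estimate follows.

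For the fourth, (3) and (16) give $\nabla D(\lambda')\cdot\delta'\le-N\tau'+Ch'$. Hence
$$D^*\le D(\lambda'+\varepsilon\delta')\le H-\varepsilon N\tau'+Ch'+C\varepsilon^2\tau'.$$
Take a small fixed $\varepsilon$ and use $h'\le H-D^*$.

Now suppose that (17) holds for the bulletins agent $i$ faces, and write $w^i=\mathbb E[\theta w]$. Then $|\delta^i|^2\le\mathbb E[\theta|\delta|^2]\le2N\tau^i$ and $\tau^i\le\mathbb E\tau$. This gives the first and fourth estimates. By Cauchy–Schwarz and (14), both terms on the right of (11) are at most $C\sqrt{\tau^ih^i}$ in absolute value. This gives the second.

The first two estimates and boundedness imply $|w|^2\le C\tau$ for the bulletins faced. So the inequalities in (9) give $-\tau^i\le(C\varepsilon^2-\varepsilon)\mathbb E\tau$ for $\varepsilon\in[0,1]$, and therefore $\mathbb E\tau\le C\tau^i$. Together with $\mathbb Eh\le h^i$, this gives the third.

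*Step 4: Progress.* Let a stage-$N$ bulletin satisfy (17), so that $|\sigma+N\tau|\le C\sqrt{\tau h}$. If $\sigma\ge-N\tau/2$, then $\tau\le Ch$. Otherwise $\gamma\ge\frac14$ and $\gamma|\sigma|\ge N\tau/8$. In both cases (7) gives $\tau+h\le Ch'$, and so $h'\ge(H-D^*)^a/C$. Lemma 2(a) carries this gain around the ring:
$$H(t_0+3N\Delta)\le H(t_0)-\frac{(H(t_0)-D^*)^a}{C}.$$
Thus $H(t)-D^*$ is $O(1/t)$ if $a=2$, and decays geometrically if $a=1$.

Finally, strong concavity gives $\frac\mu2|d(\lambda)-x^*|^2\le D(\lambda)-D^*$ on $\Lambda$, and (17) gives $|\delta^i|^2\le C(H-D^*)$. By Lemma 1, in rounds $\ge t_0+3N\Delta$ the vectors $x_i^0,x_i^\pm,r_{i+1}$ lie within $C\sqrt{H(t_0)-D^*}$ of $x_i^*$. The allocations are Lipschitz in these vectors. ■

### H. Proof of Theorem 7

Continuity, feasibility of each $x^{(i)}$, and balance follow as in Theorem 1. The set $F$ is convex, so the average is feasible.

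Agent $i$ never receives more than $q_i^i$. Against any belief, a large enough bid gives her exactly $q_i^i$. By monotonicity, the $(q^i,p^i)$-part of an $\varepsilon$-best response is therefore an $\varepsilon$-best response in the *reduced game* with utilities $V_i(q_i^i)-\hat\kappa_i$. In that game she copies the mean $(\bar q,\bar p)$ of what she faces, except that she replaces $\bar q_i$ by the unique $x_i$ with
$$g_i:=\bar p_i+x_i-\bar q_i\in\partial V_i(x_i).$$
Here $\partial V_i$ is the superdifferential on $X_i$.

Let $\Pi$ be the set of vectors $\pi$ that are normal to $F$ at $x^*$ and satisfy $\pi_i\in\partial V_i(x_i^*)$ for all $i$. It is closed and convex, and it contains $A^{\mathsf T}\Lambda^*$. For $\pi\in\Pi$ define
$$\Phi_i^\pi(q,p)=\sum_{j\le i}|q_j-x_j^*+p_j-\pi_j|^2+\sum_{j>i}\big(|q_j-x_j^*|^2+|p_j-\pi_j|^2\big).$$
The function $\Phi_i=\min_{\pi\in\Pi}\Phi_i^\pi$ is convex. Expanding squares gives two facts.

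- From $\Phi_N^\pi$ at agent $N$'s message to $\Phi_0^\pi$ at the pair $(q,p)$ that agent 1 faces, the value drops by $2(q-x^*)\cdot p+2(x^*-q)\cdot\pi$.
- From $\Phi_{i-1}^\pi(\bar q,\bar p)$ to $\Phi_i^\pi$ at agent $i$'s response, it drops by $|x_i-\bar q_i|^2+2(x_i-x_i^*)\cdot(\pi_i-g_i)$.

All four terms are nonnegative.

Take a best-response family of the reduced game, and let $H$ be the maximum of $\Phi_N$ on $S_N$. Then $\Phi_i\le H$ at every stage. Call a pair critical if equality holds. A critical response has an almost surely critical input, and the drop vanishes for the $\pi$ that is minimizing at the mean input. The drop likewise vanishes for a critical pair at stage 0.

At stage 0 this forces $(q-x^*)\cdot p=0$, so $p$ is normal to $F$ at $x^*$. At stage $i$, strict concavity forces $x_i=\bar q_i=x_i^*$, so $\bar p_i\in\partial V_i(x_i^*)$. These conditions are convex and survive later averaging. A critical message of agent $N$ therefore lies in $\{x^*\}\times\Pi$, and $H=0$. Then agent 1 faces only pairs in $\{x^*\}\times\Pi$, and every agent responds with such a pair.

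The argument for Theorem 5(a) now gives convergence of the allocation. The NE are the profiles in which everyone announces the same $(x^*,\pi)$ with $\pi\in\Pi$, with arbitrary bids. There $t_i=\pi_i\cdot x_i^*-\pi_{i-1}\cdot x_{i-1}^*$, which gives (P3). Setting one block of $x^*$ to zero preserves feasibility, so $\pi_j\cdot x_j^*\ge0$. Together with $V_i(x_i^*)\ge\pi_i\cdot x_i^*$, this gives (P4).

In the cyclic process, $|z-x^*-\pi|$ is nonincreasing for every $\pi\in\Pi$. The process is thus bounded, and it is adaptive in the reduced game. So $z$ has a limit point $x^*+\pi$ with $\pi\in\Pi$. By monotonicity $z$ converges to it, and every $(q^i,p^i)$ converges to $(x^*,\pi)$. ■
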